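**Research Note**

Claude

*Autonomous unpublished manuscript*

# Exact sparsification of minimum cost flow networks with Gaussian supplies

**KEYWORDS:** The minimum cost-flow problem; Kilter diagram; δ-optimal potential; Sparsification.

**Abstract.** A potential is δ-optimal precisely when it becomes optimal after each kilter diagram is slid sideways by at most δ. We ask how many arcs are still needed when the diagrams are slid by Gaussian amounts or, more generally, when the supplies form a nondegenerate Gaussian vector. For a network with $n$ nodes and finite arc bounds, we give a randomized algorithm that deletes arcs and changes the remaining bounds and the supplies, without looking at the costs. For every cost vector, and inside every larger network, the smallest optimal potential keeps *exactly* the same probability distribution (its nonexistence being counted as an outcome). The least expected number of arcs with which this is possible lies between $P^*$ and $7P^*$, where $P^*$ is the value of an explicit convex program. It is $(1+o(1))P^*$ when $P^*/n\to\infty$. For a complete network with $m$ arcs, bounds $\pm1$, and independent Gaussian slides of standard deviation $\sigma=o(\sqrt n)$, the answer is $(1+o(1))\,m/(1+\sigma^2)$.

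## 1. Introduction

The optimality conditions of the minimum cost-flow problem [1] can be drawn arc by arc. In the plane of flow and reduced cost, the permitted points of an arc form its *kilter diagram*: two vertical half-lines, one at each bound, joined by a horizontal segment. This picture goes back to Fulkerson [2] and Minty [3].

Shigeno et al. [4] call a potential δ-optimal if some circulation meets these conditions with an error of at most δ on each arc. Ghiyasvand [5] treats this relaxation geometrically and moves the arcs, one at a time, into a band around their diagrams. Equivalently, a δ-optimal potential is an exactly optimal potential of a network whose diagrams have been slid sideways by at most δ.

This suggests sliding the diagrams at random, which amounts to making the supplies random. The optimal potential is then a random vector. How much of the network is needed to produce it? Every cost may affect its distribution, so one might expect that deleting arcs must introduce an error. We show that, for Gaussian supplies, many arcs can be deleted with no error, and we determine how many.

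The basic reason can be seen on one arc with bounds $[-r,r]$. The diagrams with bounds $[0,0]$ and $[-2r,2r]$ cross at the origin. Exchanging their halves at the crossing gives the diagrams with bounds $[-2r,0]$ and $[0,2r]$. We prove that the distribution of the optimal potential does not notice such an exchange. Thus, deleting or doubling the arc on the toss of a coin has the same effect as sliding it by $\pm r$. Our algorithm uses this principle to trade the variance of the supplies for the deletion of arcs.

Section 2 fixes the notation and states the known results that we use. Section 3 characterizes the random networks that can replace one another and derives a lower bound. Section 4 presents the algorithm and applies it to δ-optimal potentials. Section 5 contains concluding remarks.

### 1.1. Contribution of this paper

We call two random networks on the same graph *equivalent* if their smallest optimal potentials have the same distribution for all costs, and if this remains true inside every larger network. Theorem 3.2 gives a necessary and sufficient condition for equivalence that does not involve the costs. Theorem 4.4, our main result, determines the least expected number of arcs in a network equivalent to a given one with nondegenerate Gaussian supplies. It does so within a factor of 7 on every instance, and within a factor of $1+o(1)$ when the answer is large compared with $n$.

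The earlier sparsification results known to us are approximate. Benczúr and Karger [6] and Batson et al. [7] preserve cuts and quadratic forms within a factor of $1\pm\varepsilon$. The dual flow problem is an $\ell_1$ regression with a linear term. For $\ell_1$ regression, Chen and Dereziński [8] and Parulekar et al. [9], building on Cohen and Peng [10], obtain a $(1+\varepsilon)$-optimal solution with constant probability from $O(\varepsilon^{-2}n\log n)$ rows chosen without seeing the costs. These results control an objective value rather than the distribution of the minimizer. Hsu et al. [11] show that prices computed from a sample approximately clear a market, provided that the supply of each good grows at least linearly with the number of goods.

Exact error distributions do occur in dithered quantization [12,13]. However, if each arc of half-width $r$ is made equivalent to its own slide of standard deviation $\sigma\ge r$, it must be kept with probability $\Omega(r/\sigma)$, by Theorem 3.3 for a single arc. By pooling the variance of all arcs, our algorithm keeps $O(n+mr^2/\sigma^2)$ arcs in expectation.

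Three ideas are borrowed. Lemma 3.1 uses the additivity of the Euler characteristic on convex sets [14]; in the nondegenerate case it is related to the description of regression quantiles by Koenker and Bassett [15]. Paying for a random change with the running time of a Brownian motion is the idea of the Skorokhod embedding [16]. The control of an inverse matrix in Lemma 4.1 follows the randomized form, due to Cohen et al. [17], of the barrier method of [7].

Our results concern the size of the network. We do not claim a faster algorithm for solving a single instance.

## 2. Preliminaries

### 2.1. Notations and definitions

Let $D=(N,A)$ be a directed graph with $N=\{1,\dots,n\}$, $n\ge2$, and $m$ arcs. Parallel arcs are allowed, but loops are not. Node $n$ is the *root*. Its potential is zero, and we omit its coordinate from all node vectors. For an arc $e=i\to j$, let $a_e\in\mathbb R^{n-1}$ have entry $+1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Note that $a_e\neq0$.

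For symmetric matrices, $S\preceq S'$ means that $S'-S$ is positive semidefinite. The lexicographic order is denoted by $<_{\rm lex}$. The Gaussian distribution with mean zero and covariance $\Gamma$ is $\mathcal N(0,\Gamma)$, and $Z$ is a standard normal variable.

**Theorem 2.1 [16].** Let $W$ be a standard Brownian motion started at $r$, where $0<r\le R$.

- (i) The first visit of $W$ to $\{0,R\}$ is at $R$ with probability $r/R$, and its expected time is $r(R-r)$.
- (ii) The probability that $W$ does not reach a given level at distance $h$ from $r$ before time $t>0$ is $\Pr(|Z|\le h/\sqrt t)\le0.8\,h/\sqrt t$.
- (iii) For every bounded stopping time $\tau$ and real $\omega$, we have $\mathbb E\exp\big(\mathrm i\omega(W(\tau)-r)+\omega^2\tau/2\big)=1$. ■

**Theorem 2.2 (Lewis weights [18,10]).** If the nonzero vectors $a_e$ span $\mathbb R^{n-1}$, then there are weights $w_e>0$ with $\sum_e w_e=n-1$ such that the matrix $M=\sum_e a_ea_e^T/w_e$ satisfies $a_e^TM^{-1}a_e=w_e^2$ for all $e$. ■

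### 2.2. Minimum cost-flow problem

A *network* on $D$ is a triple $(l,u,b)$ of finite bounds $l\le u$ and supplies $b\in\mathbb R^{n-1}$. Given costs $c\in\mathbb R^A$, the primal problem is

$$\min\ \sum_e c_ex_e\quad\text{s.t.}\quad\sum_e x_ea_e=b,\qquad l\le x\le u.\tag{1}$$

The reduced cost of $e$ is $c_e^\pi=c_e-a_e^T\pi$. The optimal potentials are the minimizers of the convex piecewise linear function

$$F(\pi)=\sum_e\max\{-l_ec_e^\pi,\,-u_ec_e^\pi\}-b^T\pi.\tag{2}$$

**Theorem 2.3 [1].** A potential $\pi$ is optimal if and only if some feasible flow $x$ has $x_e=l_e$ whenever $c_e^\pi>0$, and $x_e=u_e$ whenever $c_e^\pi<0$. ■

A potential is *δ-optimal* if it is optimal for $(l+z,u+z,b)$ for some $z$ with all $|z_e|\le\delta$. For $b=0$, this restates the definition in [4,5].

The *smallest optimal potential*, denoted by $\mathrm{opt}$, is the lexicographically smallest minimizer of $F$. If there is none, as happens for an infeasible network, we write $\mathrm{opt}=\bot$. When it exists, it is the vector of negated shortest-path distances from the root in the residual network of an optimal flow.

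An arc with $l_e=u_e$ can be deleted after its flow is moved into the supplies, since its cost only adds a constant to $F$. We therefore say that $e$ is *kept* if $l_e<u_e$. The *size* of a network is the number of kept arcs.

In a *random network*, the entries of $(l,u,b)$ are random and may depend on one another arbitrarily. An *extension* adds finitely many new arcs, and possibly new nodes, with nonrandom bounds and supplies. Two random networks on $D$ are *equivalent* if, for every extension and every fixed cost vector on the old and new arcs, $\mathrm{opt}$ has the same distribution in both. The empty extension is included.

## 3. Equivalent random networks

### 3.1. The corner criterion

Let $\mu_e=(l_e+u_e)/2$ and $r_e=(u_e-l_e)/2$. For $s\in\{-1,1\}^A$, define the *corner vector*

$$X_s=\sum_e(\mu_e+s_er_e)a_e-b.\tag{3}$$

It lists the node imbalances that result from putting every arc on the vertical half-line selected by $s$.

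**Lemma 3.1.** Fix the graph and the costs. Then $\mathrm{opt}$ takes only finitely many values as the network varies. Moreover, for every potential $\pi$ there are bounded Borel functions $f_s$ such that every network satisfies

$$\mathbf 1[\mathrm{opt}=\pi]=\sum_s f_s(X_s).$$

**Proof.** Let $T=\{e:c_e^\pi=0\}$. For $e\notin T$, let $x_e=l_e$ if $c_e^\pi>0$, and $x_e=u_e$ otherwise. The derivative of $F$ at $\pi$ in direction $d$ is

$$G(d)=\Big(\sum_{e\notin T}x_ea_e-b\Big)^Td+\sum_{e\in T}\max\{l_ea_e^Td,\ u_ea_e^Td\}.\tag{4}$$

Define $B=\{d:(G(d),d)<_{\rm lex}0\}$. The function $G$ is convex, and the lexicographically negative vectors form a convex set. Hence, $B$ is convex.

We have $F(\pi+\lambda d)-F(\pi)=\lambda G(d)$ for small $\lambda>0$, and $F(\pi+d)-F(\pi)\ge G(d)$ for all $d$. Thus,

$$\mathrm{opt}=\pi\iff B=\emptyset.\tag{5}$$

If some $d\ne0$ is orthogonal to all $a_e$ with $e\in T$, then $G(-d)=-G(d)$, so $d$ or $-d$ belongs to $B$. Therefore, if $\mathrm{opt}=\pi$, the equations $a_e^T\pi=c_e$ for $e\in T$ determine $\pi$. This proves the first claim.

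Let $K^0$ be a hyperplane, and let $K^+$ and $K^-$ be its closed half-spaces. A convex set $C$ that meets both half-spaces also meets $K^0$. Hence,

$$\mathbf 1[C=\emptyset]=\mathbf 1[C\cap K^+=\emptyset]+\mathbf 1[C\cap K^-=\emptyset]-\mathbf 1[C\cap K^0=\emptyset].$$

Apply this identity successively to the hyperplanes $a_e^Td=0$ for $e\in T$. We get

$$\mathbf 1[B=\emptyset]=\sum_{q\in\{-1,0,1\}^T}(-1)^{|\{e:\,q_e=0\}|}\ \mathbf 1[B\cap C_q=\emptyset].\tag{6}$$

Here, the cone $C_q$ is defined by $q_ea_e^Td\ge0$ when $q_e\neq0$, and by $a_e^Td=0$ when $q_e=0$. It does not depend on the network.

Given $q$, put $s_e=-\operatorname{sign}c_e^\pi$ for $e\notin T$. For $e\in T$, put $s_e=q_e$ if $q_e\ne0$, and $s_e=1$ otherwise. By Eq. (4), $G(d)=X_s^Td$ on $C_q$. Thus, the term of $q$ in Eq. (6) is a function of $X_s$ alone. Up to sign, it is the indicator of a semialgebraic set, so it is Borel. ■

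**Theorem 3.2.** Two random networks on $D$ are equivalent if and only if, for each $s$ separately, their corner vectors $X_s$ have the same distribution.

**Proof.** Suppose that the condition holds. A corner vector of an extended network is an old corner vector, padded with zeros, plus a constant vector. Hence, the condition also holds after every extension. Taking expectations in Lemma 3.1 gives equivalence.

Conversely, fix $s$ and numbers $\alpha_i<\alpha_i'$ for $i<n$. Give each old arc the cost $-s_e$. For each $i<n$, add an arc $i\to n$ with cost zero and bounds $[\alpha_i,\alpha_i']$. At $\pi=0$, Eq. (4) becomes

$$G(d)=\sum_{i<n}\Big((X_s)_i\,d_i+\max\{\alpha_id_i,\ \alpha_i'd_i\}\Big).$$

We claim that $\mathrm{opt}=0$ if and only if

$$\alpha_i<-(X_s)_i\le\alpha_i'\quad\text{for all }i<n.\tag{7}$$

Necessity follows from Relation (5) by trying the unit vectors and their negatives. If Relation (7) holds, then $G(d)\ge0$, with strict inequality when some $d_i<0$. Thus, $B=\emptyset$, which proves the claim.

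Equivalent networks therefore give the same probability to every box (7). These probabilities determine the distribution of $X_s$. ■

In particular, when the arcs are independent of one another and of the supplies, only the separate distributions of $l_e$ and $u_e$ matter. This proves the coin-tossing statement of the Introduction.

### 3.2. A lower bound on the size

From now on, $(l,u,b)$ is a fixed network with all $r_e>0$, and $\Gamma$ is a positive definite matrix. The *Gaussian network* $D_\Gamma$ is $(l,u,b+g)$, where $g\sim\mathcal N(0,\Gamma)$. Its corner vectors are Gaussian, with covariance $\Gamma$ and with the means given by Eq. (3).

Let $\rho_e=r_e(a_e^T\Gamma^{-1}a_e)^{1/2}$. Consider the following conditions on $p\in(0,1]^A$:

$$\sum_e r_e^2\Big(\frac1{p_e}-1\Big)a_ea_e^T\preceq\Gamma,\tag{8a}$$

$$p_e\ge\Pr(|Z|\le\rho_e)\quad\text{for all }e.\tag{8b}$$

They define a compact convex set that contains the all-ones vector. Let

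$$P^*=\min\Big\{\sum_e p_e:\ p\text{ satisfies (8a) and (8b)}\Big\}.\tag{9}$$

**Theorem 3.3.** Let $H$ be equivalent to $D_\Gamma$, and let $p_e$ be the probability that $H$ keeps $e$. Then $p$ satisfies Conditions (8). In particular, the expected size of $H$ is at least $P^*$.

**Proof.** Write the corner vectors of $H$ as $\tilde X_s=Y+\sum_e s_e\tilde r_ea_e$, where the $\tilde r_e$ are its half-widths and $Y$ does not depend on $s$. By Theorem 3.2, each $\tilde X_s$ has the distribution of the corresponding corner vector of $D_\Gamma$.

Let $s$ and $s'$ differ only at $e$, with $s_e=1$. Then

$$\tilde X_s-\tilde X_{s'}=2\tilde r_ea_e.$$

Hence, all $\tilde r_e$ and $Y$ have finite second moments, and $\mathbb E\tilde r_e=r_e$.

The two vectors on the left differ with probability $p_e$, so $p_e$ is at least the total variation distance between their distributions. These are Gaussian with covariance $\Gamma$, and their means differ by $2r_ea_e$. The distance is $\Pr(|Z|\le\rho_e)$, which gives Condition (8b).

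By the Cauchy–Schwarz inequality, $r_e^2\le p_e\,\mathbb E\tilde r_e^2$. Thus, $\operatorname{Var}\tilde r_e\ge r_e^2(1/p_e-1)$. For any vector $\xi$, average the equality $\xi^T\Gamma\xi=\operatorname{Var}(\xi^T\tilde X_s)$ over all $s$. The cross terms cancel, and we get

$$\xi^T\Gamma\xi=\operatorname{Var}(\xi^TY)+\sum_e(a_e^T\xi)^2\operatorname{Var}\tilde r_e.$$

Condition (8a) follows. ■

The size has to be measured in expectation. Indeed,

$$\sum_s\Big(\prod_e s_e\Big)(\xi^T\tilde X_s)^m=2^m\,m!\prod_e\tilde r_e\,a_e^T\xi .$$

Choose $\xi$ with all $a_e^T\xi\neq0$, and compare expectations for $H$ and $D_\Gamma$. We get $\mathbb E\prod_e\tilde r_e=\prod_e r_e>0$, so $H$ keeps all arcs with positive probability.

## 4. The Exact-Sparse algorithm

### 4.1. The framework of the Exact-Sparse algorithm

The input is the Gaussian network $D_\Gamma$, a vector $p\in(0,1]^A$ satisfying Condition (8a), and a parameter $0<\varepsilon<1$. The costs are not part of the input.

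The algorithm treats $\Gamma$ as a budget. Arc $e$ receives the allowance

$$\gamma_e=(1-\varepsilon)\,r_e^2\Big(\frac1{p_e}-1\Big),\tag{10}$$

and the rest of the budget forms a common reserve $S$. Procedure 1 changes the half-width of an arc at random, often to zero, and reports the variance $\tau_e$ that it has spent. The reserve absorbs the difference between allowance and spending. At the end, the remaining reserve becomes the covariance of the supplies.

```
Begin
  S := Γ − Σ_e γ_e a_e a_eᵀ;
  For each arc e, in any fixed order, do
    Begin
      (r̃_e, τ_e) := Procedure 1 (e, S);
      S := S + (γ_e − τ_e) a_e a_eᵀ;
    End;
  Draw g̃ from N(0, S);
  Return H := (μ − r̃, μ + r̃, b + g̃);
End.
```
**Algorithm 1.** The framework of the Exact-Sparse algorithm.

### 4.2. The method of Procedure 1

The half-width performs a Brownian motion. The motion stops when the half-width vanishes, when it reaches a ceiling, or when it has used a fraction $\varepsilon$ of the reserve available in direction $a_e$.

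```
Begin
  v_e := 1 / (a_eᵀ S⁻¹ a_e);
  R_e := r_e + (1 − ε) γ_e / r_e;
  Start a new, independent Brownian motion W at r_e;
  τ_e := min{ ε v_e, first time at which W is 0 or R_e };
  Return (W(τ_e), τ_e);
End.
```
**Figure 1.** Procedure 1 $(e,S)$.

**Lemma 4.1.** The reserve is always positive definite, the times $\tau_e$ are bounded, and

$$\mathbb E[1/v_e]\le a_e^T\Gamma^{-1}a_e/\varepsilon\quad\text{for all }e.$$

**Proof.** By Condition (8a) and Eq. (10), initially $S\succeq\varepsilon\Gamma$. Consider one iteration, drop the index $e$, and let $S'$ be the new reserve. The Cauchy–Schwarz inequality gives $v\,aa^T\preceq S$. Since $\tau\le\varepsilon v$, we get $S'\succeq(1-\varepsilon)S$.

Also, $S$ always equals $\Gamma$ minus a nonnegative combination of the matrices $a_ea_e^T$. Thus, $\varepsilon(1-\varepsilon)^m\Gamma\preceq S\preceq\Gamma$ throughout. This proves the first two claims and shows that all expectations below are finite.

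By the Sherman–Morrison formula,

$$S'^{-1}=S^{-1}+v^2\Big(\frac1{v+\gamma-\tau}-\frac1v\Big)S^{-1}aa^TS^{-1}.\tag{11}$$

Since $v+\gamma-\tau\ge(1-\varepsilon)v$, we have

$$\frac1{v+\gamma-\tau}=\frac1{v+\gamma}\Big(1+\frac{\tau}{v+\gamma-\tau}\Big)\le\frac1{v+\gamma}\Big(1+\frac\tau{(1-\varepsilon)v}\Big).$$

Condition on the earlier iterations. Theorem 2.1(i) gives $\mathbb E\tau\le r(R-r)=(1-\varepsilon)\gamma$, so the expectation of the right side is at most $1/v$. By Eq. (11), the conditional expectation of $S'^{-1}$ is at most $S^{-1}$ in the order $\preceq$.

By induction, $\mathbb E\,S^{-1}\preceq\Gamma^{-1}/\varepsilon$ at every iteration. The last claim follows. ■

**Lemma 4.2.** The network $H$ is equivalent to $D_\Gamma$.

**Proof.** Fix $s$. The corner vector of $H$ differs from the constant vector (3) by

$$V=\sum_e s_e(\tilde r_e-r_e)a_e-\tilde g.$$

By Theorem 3.2, it suffices to show that $V\sim\mathcal N(0,\Gamma)$.

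Fix $\xi$, and put $\omega_e=s_ea_e^T\xi$. The final reserve is $\Gamma-\sum_e\tau_ea_ea_e^T$, and $(a_e^T\xi)^2=\omega_e^2$. Integrating first over $\tilde g$, we get

$$\mathbb E\,e^{\mathrm i\xi^TV}=e^{-\xi^T\Gamma\xi/2}\ \mathbb E\prod_e\exp\Big(\mathrm i\omega_e(\tilde r_e-r_e)+\frac{\omega_e^2\tau_e}2\Big).$$

All factors are bounded. By Theorem 2.1(iii), each has conditional expectation 1, given the earlier iterations. Removing them from the last to the first leaves $e^{-\xi^T\Gamma\xi/2}$, as required. ■

**Lemma 4.3.** The probability that $H$ keeps $e$ is at most

$$\frac{p_e}{(1-\varepsilon)^2}+\frac{0.8}{\varepsilon}\,\rho_e\min\Big\{1,\ \frac1{p_e}-1\Big\}.\tag{12}$$

With $P=\sum_e p_e$, the expected size of $H$ is at most

$$\frac P{(1-\varepsilon)^2}+\frac{1.2}\varepsilon\sqrt{nP}.\tag{13}$$

**Proof.** Put $y_e=1/p_e-1$, so that $R_e=r_e\big(1+(1-\varepsilon)^2y_e\big)$. If $e$ is kept, then one of two cases occurs.

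- (i) $W$ reaches $R_e$ before 0. By Theorem 2.1(i), this has probability $r_e/R_e\le p_e/(1-\varepsilon)^2$.
- (ii) $W$ reaches neither level before time $\varepsilon v_e$. The nearer level is at distance $h\le r_e\min\{1,y_e\}$. By Theorem 2.1(ii), Jensen's inequality, and Lemma 4.1, this case has probability at most

$$0.8\,h\,\mathbb E\big[(\varepsilon v_e)^{-1/2}\big]\le\frac{0.8\,h}{\varepsilon}\,(a_e^T\Gamma^{-1}a_e)^{1/2}.$$

This proves Bound (12). Multiplying Condition (8a) by $\Gamma^{-1/2}$ on both sides and taking traces gives

$$\sum_e\rho_e^2y_e\le n-1.\tag{14}$$

Moreover, $\min\{1,y_e\}^2\le2y_e/(1+y_e)=2p_ey_e$. By the Cauchy–Schwarz inequality, $\sum_e\rho_e\min\{1,y_e\}\le\sqrt{2nP}$. Since $0.8\sqrt2<1.2$, Bound (13) follows. ■

We can now match the lower bound.

**Theorem 4.4.** Let the bounds be finite with $l<u$, and let $\Gamma$ be positive definite. Every random network equivalent to $D_\Gamma$ has expected size at least $P^*$. For suitable $p$ and $\varepsilon$, the Exact-Sparse algorithm returns an equivalent network of expected size at most

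$$\Big(1+6\min\big\{1,\ (n/P^*)^{1/4}\big\}\Big)P^*.$$

**Proof.** The lower bound is Theorem 3.3, and equivalence is Lemma 4.2. Let $p$ attain the minimum in Eq. (9).

If $P^*\le n$, take $\varepsilon=1/2$. By Bound (12), arc $e$ is kept with probability at most $4p_e+\min\{1,1.6\rho_e\}$. The function $\rho\mapsto\Pr(|Z|\le\rho)$ is concave and increasing, vanishes at 0, and exceeds $1/3$ at $\rho=5/8$. Hence, by Condition (8b),

$$\min\{1,1.6\rho_e\}\le3\Pr(|Z|\le\rho_e)\le3p_e.$$

Thus, the expected size is at most $7P^*$.

If $P^*>n$, take $\varepsilon=\frac12(n/P^*)^{1/4}$. Then $\varepsilon\le1/2$, so $(1-\varepsilon)^{-2}\le1+6\varepsilon$. Bound (13) is therefore at most $P^*+5.4\,n^{1/4}(P^*)^{3/4}$. ■

Given $p$, the algorithm can maintain $S^{-1}$ by Eq. (11). It then uses $O(n^3+mn^2)$ exact real operations, including square roots. It also needs one draw of $(W(\tau_e),\tau_e)$ for each arc, and $n-1$ standard normal draws.

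### 4.3. Independent slides and δ-optimal potentials

Suppose that $D$ is connected, and that the diagram of each arc is slid by an independent $\mathcal N(0,\sigma_e^2)$ amount, where $\sigma_e>0$. By Theorem 3.2, the resulting network is equivalent to $D_\Gamma$ with $\Gamma=\sum_e\sigma_e^2a_ea_e^T$. The vector $p_e=r_e^2/(r_e^2+\sigma_e^2)$ satisfies Condition (8a) with equality, so no convex program has to be solved.

**Corollary 4.5.**

- (a) A connected network with such slides has an equivalent network of expected size at most $n+6\sum_e r_e^2/(r_e^2+\sigma_e^2)$.
- (b) Suppose that there is one arc between each pair of nodes, all bounds are $\pm1$, and all $\sigma_e$ equal $\sigma$, where $0<\sigma=o(\sqrt n)$. Then the least expected size of an equivalent network is $(1+o(1))\,m/(1+\sigma^2)$ as $n\to\infty$.

**Proof.** For Part (a), take $\varepsilon=1/2$ in Bound (13), and use $2.4\sqrt{nP}\le2P+n$.

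In Part (b), $P=m/(1+\sigma^2)$ and $P/n\to\infty$. Bound (13) with $\varepsilon=\frac12(n/P)^{1/4}$ gives the upper bound.

For the lower bound, the effective resistance between two nodes of the complete graph is $2/n$, so $\rho_e^2=2/(n\sigma^2)$. For any $p$ satisfying Condition (8a), Relation (14) gives $\sum_e1/p_e\le m(1+\sigma^2)$. Hence, $\sum_ep_e\ge m/(1+\sigma^2)$, and Theorem 3.3 applies. ■

Finally, we return to networks without randomness. The slides used below may be much larger than δ. However, the imbalances that they create can, with high probability, also be created by slides smaller than δ.

**Corollary 4.6.** Let $(l,u,b)$ be a feasible network on a connected graph. Let $\Delta=\max_e(u_e-l_e)$, $\delta>0$, and $0<\eta<1$. There is a random network $H$, chosen without the costs, whose expected size is at most

$$13\,n\,(1+\Delta/\delta)^2\ln(n^2/\eta).$$

For each fixed cost vector, with probability at least $1-\eta$, the smallest optimal potential of $H$ exists and is δ-optimal for $(l,u,b)$.

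**Proof.** Widen the bounds of every arc to $[l_e-\delta/2,\ u_e+\delta/2]$. Let $L=\ln(n^2/\eta)>1$, take $w$ and $M$ from Theorem 2.2, and put $\sigma_e^2=\delta^2/(8Lw_e)$. Then $\Gamma=\delta^2M/(8L)$.

The new half-widths satisfy $r_e\le(\Delta+\delta)/2$, so $\sum_e r_e^2/\sigma_e^2\le2nL(1+\Delta/\delta)^2$. Corollary 4.5(a) gives a network $H$ of the stated expected size. By equivalence, it suffices to prove the last claim for the widened network with supplies $b+g$, where $g\sim\mathcal N(0,\Gamma)$.

Define $z_e=a_e^TM^{-1}g/w_e$. Then $\sum_ez_ea_e=g$, and each $z_e$ is Gaussian with mean zero and variance $\delta^2/(8L)$. Thus, $\Pr(|z_e|\ge\delta/2)\le2e^{-L}$. The value $|z_e|$ depends only on the two ends of $e$, and there are fewer than $n^2/2$ pairs of nodes. Hence, all $|z_e|<\delta/2$ with probability at least $1-\eta$.

Assume this event, and let $x$ be feasible for $(l,u,b)$. Then $x+z$ meets the supplies $b+g$ and lies strictly between the widened bounds. Substituting $b+g=\sum_e(x_e+z_e)a_e$ into Eq. (2) shows that $F(\pi)\ge\lambda\sum_e|c_e^\pi|-c^T(x+z)$ for some $\lambda>0$. Since $D$ is connected, the minimizers form a nonempty compact set, so $\pi=\mathrm{opt}$ exists.

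Let $x^*$ be the flow given for $\pi$ by Theorem 2.3. Then $x^*-z$ meets the supplies $b$. Its value on $e$ lies in

- $[l_e-\delta,\ l_e]$ if $c_e^\pi>0$;
- $[l_e-\delta,\ u_e+\delta]$ if $c_e^\pi=0$; and
- $[u_e,\ u_e+\delta]$ if $c_e^\pi<0$.

Therefore, $\pi$ is δ-optimal. ■

## 5. Conclusion

The distribution of the smallest optimal potential depends only on the separate distributions of the corner vectors. For nondegenerate Gaussian supplies, this allows variance to be exchanged for the deletion of arcs without any error in distribution. Program (9) gives the best possible expected size within a factor of 7, and asymptotically when $P^*/n\to\infty$.

The proofs of Theorems 3.2, 3.3, and 4.4 use only that the vectors $a_e$ are nonzero and that unit vectors may be added as new columns. Hence, these theorems hold for every linear program of the form (1) with $n-1$ equations and nonzero columns, where an extension adds variables and equations.

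Two questions remain open. Our lower bound uses extensions, and we have not determined the least size when the distributions must agree only for the network on its own. Our construction uses Gaussian supplies, and we do not know the least size when the slides are uniform on $[-\delta,\delta]$.
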